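\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\v{\mathbf v}
\def\w{\mathbf w}
\def\one{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Random Adaptation with Dependent Choices:\\
When Does Ergodicity Still Imply Agreement?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random adaptation dynamics, agents copy one another's states with
probabilities given by a time-varying stochastic chain. If they choose
independently, they agree in finite time almost surely exactly when the chain
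is ergodic. We ask which kinds of dependence among their choices preserve this
equivalence. It can fail with three agents, even if only one of them updates
at a time. We introduce the \emph{shuffle ratio} of a single random step, and
show that a set of step distributions containing the deterministic steps
preserves the equivalence if and only if its shuffle ratios are bounded. In
that case, the number of surviving opinions equals the rank of the chain. The
proof shows that the shuffle ratio does not accumulate over time, by means of
an inequality for martingales that take few values. We then determine all the
random wake-up patterns that preserve the equivalence, and we extend the
characterization to averaging with random weights.
\end{abstract}

\section{INTRODUCTION}

Averaging over a time-varying network leads to consensus from every initial
condition exactly when the underlying chain $\{Q(t)\}$ of stochastic matrices
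is ergodic. Parasnis, Verma, Franceschetti, and Touri~\cite{pvft} gave this
property a probabilistic meaning. They let agent $i$ copy the state of agent
$j$ with probability $q_{ij}(t)$, and proved that ergodicity is equivalent to
almost sure (\emph{a.s.}) agreement in finite time.

The agents in~\cite{pvft} choose independently of one another. This allows any
prescribed set of agents to be idle, but it excludes networks in which one
randomly selected agent updates, or in which agents share a clock or a channel.
We therefore ask: \emph{which kinds of dependence among the agents' choices
preserve the equivalence between ergodicity and agreement?} Some restriction is
needed, because agents that randomly permute their states never agree. We show
that a suitably quantified version of this example is the only obstruction, and
that it is always visible in a single step. Our contributions are the following.

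\begin{enumerate}
\item \textbf{\textit{A Bound That Does Not Grow with Time:}} We define the
\emph{shuffle ratio} of a random step, which compares the uncertainty about who
receives which opinion with the probability that an opinion is lost. We bound
the ratio of a product of independent steps, regardless of their number
(Theorem~\ref{thm:product}).

\item \textbf{\textit{An Exact Characterization:}} A set of step distributions
that contains the deterministic steps preserves the equivalence if and only if
its shuffle ratios are bounded. For such sets we also count the opinions that
survive when the chain is not ergodic (Theorem~\ref{thm:main}).

\item \textbf{\textit{Asynchronous Updates:}} If one agent updates at a time,
the equivalence holds unless two agents share almost all of the activity
(Theorem~\ref{thm:seq}). If a random set of agents wakes up, it holds for all
chains if and only if no two agents' wake-up bits are random and determine each
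other (Theorem~\ref{thm:wake}).

\item \textbf{\textit{Averaging with Random Weights:}} The same ratio
characterizes the classes of independent random stochastic matrices for which
ergodicity in expectation implies a.s.\ ergodicity (Theorem~\ref{thm:avg}).
\end{enumerate}
Section~\ref{sec:examples} gives examples that delimit these results.

\textit{Related works:} The closest result is~\cite[Theorem 1]{pvft}, whose
proof uses the independence of the rows through a correlation inequality.
Dependent rows with a \emph{time-invariant} distribution appear in the linear
voting model~\cite{cooper} and in the theory of grand
couplings~\cite{gh1,gh2,luongo}. In that setting, coalescence is decided by the
semigroup generated by the support. This is no longer so for time-varying
distributions, where rare events may have summable probabilities. Avoidance
couplings~\cite{angel} show that walkers who take turns can avoid each other
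forever, and our three-agent example is in the same spirit.

For random weights, ergodicity in expectation implies a.s.\ ergodicity for
i.i.d.\ matrices with positive diagonals~\cite{tsj}. Touri and
Nedi\'c~\cite{tn1} note that the implication needs additional assumptions in
general. The sufficient conditions in~\cite{tn1,tn2,pft} for time-varying
distributions combine a self-confidence (feedback) property with a common steady
state, balance, or reciprocity. Our condition requires none of these, and it is
also necessary for the class as a whole.

Theorem~\ref{thm:product} is analogous to Witsenhausen's
theorem~\cite{wits} that independent repetitions do not help two parties to
extract a common bit. Here the bit is replaced by a permutation, and the parties
move through the network. That martingales with boundedly many values behave
rigidly is a theme of Sonin's work~\cite{sonin}, and related phenomena are known
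for bounded-width branching programs~\cite{brody}. We prove the inequality that
we need in the Appendix. The rank of a chain comes from~\cite{bolouki}.

\textit{Notation:} We fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. Stochastic
means row-stochastic, and $\one$ is the all-one vector. The set of the $n^n$
binary stochastic $n\times n$ matrices is $\A_n$. For a vector or a matrix, the
subscript $S\subseteq[n]$ selects the entries or rows indexed by $S$. For $s<t$
we put $Q(t:s)=Q(t-1)\cdots Q(s)$, and $Q(s:s)=I$. A prime denotes an
independent copy, and $\E[X;\mathcal E]$ is the expectation of $X$ times the
indicator of $\mathcal E$.

\section{DEPENDENT ADAPTATION DYNAMICS}

Let $\{A(t)\}_{t\ge0}$ be independent random elements of $\A_n$. We study
\begin{equation}\label{eq:main}
\x(t+1)=A(t)\x(t),
\end{equation}
started at an arbitrary time from an arbitrary deterministic state. Thus, agent
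$i$ copies agent $j$ at time $t$ if $a_{ij}(t)=1$. The model of~\cite{pvft} is
the case in which each $A(t)$ has independent rows. Here the rows may have any
joint distribution.

The \emph{expected chain} is given by $Q(t)=\E[A(t)]$. By independence in time,
$\E[A(t:s)]=Q(t:s)$, so the expectation of~\eqref{eq:main} is the averaging
dynamics driven by $\{Q(t)\}$.

The rank of a matrix in $\A_n$ equals both the number of its distinct rows and
the number of its non-zero columns. Hence, if all opinions (states) are distinct
at time $s$, then $\rank A(t:s)$ of them remain at time $t$.

\section{MAIN RESULTS}

We begin with the two properties that we wish to compare.

\begin{definition}[\textbf{Ergodicity and Finite Agreement}]
A stochastic chain $\{Q(t)\}$ is \emph{ergodic} if, for each $s$, the product
$Q(t:s)$ converges to a matrix with identical rows as $t\to\infty$. The
dynamics~\eqref{eq:main} has the \emph{finite agreement property} if, for every
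initial time and state, all agents a.s.\ hold the same opinion after finitely
many steps.
\end{definition}

We will use the following standard criterion. A stochastic matrix with a column
bounded below by $\eta>0$ contracts $\max_i x_i-\min_i x_i$ by the factor
$1-\eta$. So a chain is ergodic if its products over infinitely many disjoint
time intervals have such a column, with a common $\eta$.

Both properties are instances of one notion. Since $\|Q(t:s)\v\|_\infty$ is
non-increasing in $t$, all limit points of $\{Q(t:s)\}_{t\ge s}$ have the same
kernel, namely $\{\v:Q(t:s)\v\to0\}$. Let $\rho_s(Q)$ be their common rank. The
identity $Q(t:s)=Q(t:s+1)Q(s)$ gives $\rho_s(Q)\le\rho_{s+1}(Q)$.

\begin{definition}[\textbf{Rank of a Chain}]
The \emph{rank} of $\{Q(t)\}$ is $\rho(Q)=\lim_{s\to\infty}\rho_s(Q)$.
\end{definition}

If a limit point $L$ has identical rows, then $\|Q(t:s)-L\|_\infty$ is
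non-increasing in $t$ and thus tends to zero. So $\{Q(t)\}$ is ergodic if and
only if $\rho(Q)=1$. For the binary chain, $\rho_s(A)=\lim_t\rank A(t:s)$ is the
number of opinions that survive forever when all opinions are distinct at time
$s$. By Kolmogorov's zero-one law $\rho(A)$ is a.s.\ constant, and finite
agreement means that this constant is $1$.

The two ranks can differ even if a single agent updates at each step. Let $n=3$
and repeat the following three steps: agent $3$ copies agent $1$; agent $1$
copies agent $2$; a fair coin selects agent $1$ or agent $2$, who copies agent
$3$. One period acts as
\begin{equation}\label{eq:three}
(a,b,c)\ \to\ (a,b,a)\ \to\ (b,b,a)\ \to\ (a,b,a)\ \text{ or }\ (b,a,a).
\end{equation}
The expected state after one period is $(\frac{a+b}2,\frac{a+b}2,a)$, so the
averaging dynamics reaches exact consensus one step later. Yet if $a\ne b$, both
opinions survive forever.

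In the last step of~\eqref{eq:three}, it is uncertain which of agents $1$ and $2$
receives which opinion, but there is no risk that they receive the same one. The
next definition measures this effect.

\begin{definition}[\textbf{Shuffle Ratio}]
A \emph{test} is a pair $(S,\z)$ with $S\subseteq[n]$, $m=|S|\ge2$, and
$\z\in[m]^n$. For a random $A\in\A_n$, the \emph{outcome} of the test is
$(A\z)_S$. It is \emph{complete} if each of the $m$ opinions appears in it, that
is, if its entries are distinct. Let
\[
\alpha(A;S,\z)=\Pr\big((A\z)_S\ne(A'\z)_S\big),\qquad
\beta(A;S,\z)=\Pr\big((A\z)_S\text{ is incomplete}\big).
\]
The \emph{shuffle ratio} $\kappa(A)\in[0,\infty]$ is the maximum of
$\alpha/\beta$ over all tests, with $0/0=0$.
\end{definition}

The ratio depends only on the distribution of $A$, and it is zero for
deterministic $A$. It is infinite exactly when some outcome is always complete
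but not constant. In~\eqref{eq:three}, this happens for $S=\{1,2\}$ and
$\z=(2,2,1)^T$. Independent choices lie at the other extreme.

\begin{lemma}\label{lem:indep}
If $A$ has independent rows, then $\kappa(A)\le n+1$.
\end{lemma}

\begin{proof}
Fix a test, and replace the rows of $A$ indexed by $S$ with those of $A'$, one at
a time. This gives $m+1$ matrices, each distributed as $A$, whose consecutive
outcomes differ in at most one entry. Two complete outcomes cannot differ in
exactly one entry. So if all $m+1$ outcomes are complete, the first equals the
last. Hence $\alpha\le(m+1)\beta$.
\end{proof}

It is conceivable that many weakly dependent steps could together imitate a
random permutation almost perfectly. Our first theorem rules this out.

\begin{theorem}\label{thm:product}
Let $\{A(t)\}$ be independent, with $\kappa(A(t))\le\kappa_0<\infty$ for all $t$.
Then
\[
\kappa(A(t:s))\le 4n^2(240n^2)^n\,(2\kappa_0+1)\qquad\text{for all }s<t.
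\]
\end{theorem}

\begin{proof}
We may consider the product $A(N:0)$. Fix a test $(S,\z)$, let $\alpha$ and
$\beta$ be its two probabilities for this product, and put $\x(t)=A(t:0)\z$.

We reveal the factors backwards in time. For $0\le k\le N$, let $\F_k$ be
generated by $A(N-1),\dots,A(N-k)$, and let $J_k(i)$ be the position of the $1$
in row $i$ of $A(N:N-k)$. Then $x_i(N)=x_{J_k(i)}(N-k)$, and $\x(N-k)$ is
independent of $\F_k$. Fix $i\in S$ and $c\in[m]$, and consider the martingales
\[
M_k=\Pr(x_i(N)=c\mid\F_k),\qquad
U_k=\Pr(\x_S(N)\text{ is incomplete}\mid\F_k).
\]
Each $M_k$ is a deterministic function of $J_k(i)$, so it takes at most $n$
values. Also, $M_N\in\{0,1\}$ and $U_0=\beta$. Let
\[
\Delta_k=M_{k+1}-M_k,\qquad \delta=(240n)^{-n},\qquad
\theta=\frac{\delta}{2n^n},\qquad \tau=\inf\{k:U_k\ge\theta\}.
\]
Doob's maximal inequality gives $\Pr(\tau\le N)\le\beta/\theta$. We claim that,
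for $k<N$,
\begin{equation}\label{eq:claim}
\E\big[\Delta_k^2;\,|\Delta_k|>\delta\ \big|\ \F_k\big]
\le2\kappa_0\Pr(\tau=k+1\mid\F_k)\qquad\text{on }\{\tau>k\}.
\end{equation}

To prove this, fix a realization of $\F_k$ with $\tau>k$. Since $U_k<1$, the map
$J_k$ is injective on $S$, so $T=J_k(S)$ has $m$ elements. Write $j=J_k(i)$,
$A=A(N-k-1)$, and $\y=\x(N-k-1)$. The variables $A$ and $\y$ are independent of
each other and of $\F_k$. Therefore $U_{k+1}=u(A)$ and $M_{k+1}=h(A)$, where for
$B\in\A_n$
\[
u(B)=\Pr\big((B\y)_T\text{ is incomplete}\big),\qquad
h(B)=\Pr\big((B\y)_j=c\big).
\]
Let $b=\Pr(u(A)\ge\theta)$, which is the conditional probability on the right of
\eqref{eq:claim}.

Let $Y$ be the set of $\v\in[m]^n$ such that $(B\v)_T$ is complete for every
$B\in\A_n$ with $u(B)<\theta$. The union bound gives
$\Pr(\y\notin Y)\le n^n\theta=\delta/2$. For $\v\in Y$ we have
$\beta(A;T,\v)\le b$, and hence $\alpha(A;T,\v)\le\kappa_0b$. Put
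\[
h_1(B)=\Pr\big((B\y)_j=c,\ \y\in Y\big),\qquad V=\big|h_1(A)-\E[h_1(A)]\big|.
\]
Then
\[
\E[V]\le\E\big|h_1(A)-h_1(A')\big|
\le\sum_{\v\in Y}\Pr(\y=\v)\,\alpha(A;T,\v)\le\kappa_0b.
\]
Since $0\le h-h_1\le\delta/2$, we have $|\Delta_k|\le V+\delta/2$. Consequently,
$|\Delta_k|>\delta$ implies $\Delta_k^2\le|\Delta_k|\le2V$, which
proves~\eqref{eq:claim}.

The increments after time $\tau$ satisfy
$\sum_k\E[\Delta_k^2;\tau\le k]=\E[(M_N-M_{\tau\wedge N})^2]\le\Pr(\tau\le N)$.
Adding this to the sum of~\eqref{eq:claim} over $k$, and applying
Lemma~\ref{lem:mart} of the Appendix with $K=n$, we get
\[
\Var(M_N)\le2\sum_{k}\E\big[\Delta_k^2;\,|\Delta_k|>\delta\big]
\le2(2\kappa_0+1)\Pr(\tau\le N)\le\frac{2(2\kappa_0+1)\beta}{\theta}.
\]
Finally, $\Var(M_N)=p_{ic}(1-p_{ic})$ with $p_{ic}=\Pr(x_i(N)=c)$, and so
\[
\alpha\le\sum_{i\in S}\Pr\big(x_i(N)\ne x_i'(N)\big)
=\sum_{i\in S}\sum_{c\in[m]}p_{ic}(1-p_{ic})
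\le\frac{2n^2(2\kappa_0+1)}{\theta}\,\beta.
\]
Substituting the value of $\theta$ gives the stated bound.
\end{proof}

We can now answer the question of the Introduction. A \emph{$\K$-chain} is an
independent sequence $\{A(t)\}$ whose distributions all belong to a set $\K$.

\begin{theorem}\label{thm:main}
Let $\K$ be a set of probability distributions on $\A_n$ that contains all point
masses. The following are equivalent.
\begin{enumerate}
\item[(i)] The shuffle ratio is bounded on $\K$.
\item[(ii)] Every $\K$-chain satisfies $\rho(A)=\rho(Q)$ a.s.
\item[(iii)] A $\K$-chain has the finite agreement property if and only if its
expected chain is ergodic.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold without the
assumption on point masses.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). We show that (i) is sufficient for (ii) and necessary
for (iii).

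\subsubsection*{Proof of Sufficiency}
Let $m$ be the a.s.\ value of $\rho(A)$, and let $r=\rho(Q)$.

We first show that $m\ge r$, which does not need (i). We use the classical passage
to an idempotent limit (see~\cite{hm}). By compactness and a diagonal argument,
there are times $t_1<t_2<\cdots$ such that the limits $L_k=\lim_lQ(t_l:t_k)$ and
$L_\infty=\lim_kL_k$ exist. Letting $l\to\infty$ in $L_k=L_lQ(t_l:t_k)$ gives
$L_k=L_\infty L_k$. Hence $L_\infty^2=L_\infty$ and $\rank L_\infty\ge r$. The
eigenvalue $1$ of the stochastic matrix $L_\infty$ thus has multiplicity at least
$r$, so $L_\infty$ has $r$ disjoint closed classes $C_1,\dots,C_r$. If every row
of $A(t_l:t_k)$ indexed by one of these classes has its $1$ in the same class,
then $\rank A(t_l:t_k)\ge r$. Therefore,
\[
\Pr(\rho_{t_k}(A)<r)=\lim_{l}\Pr\big(\rank A(t_l:t_k)<r\big)
\le\sum_{c=1}^r\ \sum_{i\in C_c,\ j\notin C_c}(L_k)_{ij},
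\]
and the right side tends to $0$ as $k\to\infty$. As $\rho_{t_k}(A)\le m$ a.s., we
obtain $m\ge r$.

To show that $m\le r$, we may assume $m\ge2$. We use the familiar relation between
images and fibers of maps of least rank (see~\cite{friedman}
and~\cite[Lemma 4.1]{luongo}). Let $\kappa_1\ge1$ be the bound of
Theorem~\ref{thm:product}, and let $\varepsilon=1/(12\kappa_1)$. Choose $s$ with
$\Pr(\rho_s(A)<m)\le\varepsilon$, and then $t>s$ with
$\Pr(\rank A(t:s)>m)\le\varepsilon$. Given any $u>t$, choose $v>u$ with
$\Pr(\rank A(v:u)>m)\le\varepsilon$. With probability at least $1-3\varepsilon$,
the product
\[
A(v:s)=A(v:u)\,A(u:t)\,A(t:s)
\]
has rank at least $m$ while its two outer factors have rank at most $m$. On this
event, the product and both outer factors have rank exactly $m$. By independence,
there are fixed matrices $B_1,B_2\in\A_n$ of rank $m$ such that
\[
\Pr\big(\rank(B_2A(u:t)B_1)=m\big)\ge1-3\varepsilon.
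\]

Let $S$ index the non-zero columns of $B_2$. Label the distinct rows of $B_1$ by
$1,\dots,m$, and let $z_j$ be the label of row $j$. Then $B_2A(u:t)B_1$ has rank
$m$ exactly when $(A(u:t)\z)_S$ is complete. So this test has
$\beta\le3\varepsilon$, and Theorem~\ref{thm:product} gives $\alpha\le1/4$. The
most likely outcome $\w$ has probability at least $1-\alpha\ge3/4$. It is
complete, because $\beta<3/4$.

Let $Z$ be the $n\times m$ binary matrix with $Z_{jc}=1$ exactly when $z_j=c$.
The $(i,c)$ entry of $Q(u:t)Z$ is $\Pr((A(u:t)\z)_i=c)$. Hence the $m\times m$
stochastic matrix $(Q(u:t)Z)_S$ has entries at least $3/4$ in the positions
$(i,w_i)$, $i\in S$. One triple $(S,\z,\w)$ occurs for infinitely many $u$, so the
same holds for $(LZ)_S$, where $L$ is some limit point of $\{Q(u:t)\}_u$. Up to a
permutation of columns, $(LZ)_S$ is strictly diagonally dominant, and thus
invertible. We conclude that $r\ge\rank L\ge m$.

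\subsubsection*{Proof of Necessity}
Suppose that (i) fails. There are finitely many tests, so there are a single test
$(S,\z)$ and random matrices $B_1,B_2,\dots$, with distributions in $\K$, whose
probabilities in this test satisfy
\[
\alpha_k>0,\qquad\beta_k\le4^{-k}\alpha_k.
\]
Write $S=\{s_1<\dots<s_m\}$, define $Z$ from $\z$ as above, and let
$H_k=(B_kZ)_S$. This $m\times m$ matrix encodes the outcome, and it is a
permutation matrix exactly when the outcome is complete.

Given an $m\times m$ permutation matrix $\Pi$, a \emph{round} consists of three
steps. The first is the deterministic step $\x\mapsto Z\Pi\x_{[m]}$. The second is
a fresh copy of $B_k$. In the third, each agent $i\le m$ copies agent $s_i$, and
every other agent copies agent $s_1$. A round maps $\x_{[m]}$ to
$H_k\Pi\x_{[m]}$, and leaves the agents outside $[m]$ in agreement with agent $1$.

We choose the permutations so that the expected chain mixes. Let $\tilde H_k$
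equal $H_k$ if that is a permutation matrix, and $I$ otherwise. Then
$\bar H_k=\E[\tilde H_k]$ is doubly stochastic, and
$\Pr(\tilde H_k\ne\tilde H_k')\ge\alpha_k-2\beta_k\ge\alpha_k/2$. In the
Euclidean norm,
\[
\|\v\|^2-\|\bar H_k\Pi\v\|^2=\tfrac12\,\E\big\|(\tilde H_k-\tilde H_k')\Pi\v\big\|^2.
\]
If $\v\perp\one$ and $i\ne j$, the average of $((\Pi\v)_i-(\Pi\v)_j)^2$ over all
$\Pi$ is $2\|\v\|^2/(m-1)$. So the average of $\|\bar H_k\Pi\v\|^2$ is at most
$(1-\frac{\alpha_k}{2m})\|\v\|^2$. Summing over columns, we see that for every
matrix $X$ with $\one^TX=0$ there is a $\Pi$ such that, in the Frobenius norm,
\[
\|\bar H_k\Pi X\|_F^2\le\Big(1-\frac{\alpha_k}{2m}\Big)\|X\|_F^2.
\]
Let $c=2m\ln(4m^3)$ and $N_k=\lceil c/\alpha_k\rceil$. Starting from
$X=I-\frac1m\one\one^T$ and iterating, we obtain deterministic
$\Pi_1,\dots,\Pi_{N_k}$ with
\[
\Big\|\bar H_k\Pi_{N_k}\cdots\bar H_k\Pi_1-\tfrac1m\one\one^T\Big\|_F\le\frac1{2m}.
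\]
In particular, all entries of this product are at least $1/(2m)$.

Let \emph{phase $k$} consist of these $N_k$ rounds, and run the phases
$k=1,2,\dots$ in order. This is a $\K$-chain. The probability that some outcome in
phase $k$ is incomplete is at most $N_k\beta_k\le(c+1)4^{-k}$. Hence, for large
$k$, the first column of the expected product over phase $k$ is at least
$1/(4m)$, and the expected chain is ergodic. On the other hand, start from
distinct opinions at the beginning of a sufficiently late phase. With probability
at least $1/2$, every subsequent outcome is complete, and $m\ge2$ opinions survive
forever. So (iii) fails.
\end{proof}

\begin{remark}\label{rem:indep}
By Lemma~\ref{lem:indep}, chains with independent rows satisfy
$\rho(A)=\rho(Q)$ a.s. The case of rank one is~\cite[Theorem 1]{pvft}. For a
static irreducible $Q$, the rank is the period, and we recover the count of
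classes in~\cite[Theorem 3.13(b)]{gh2}. Note also that condition (i) is preserved
under finite unions. Steps with independent rows and steps of the types
considered below may therefore be interleaved in any order.
\end{remark}

\section{VARIANTS AND EXTENSIONS}

\subsection{One Agent at a Time}

Suppose that each $A(t)$ differs from $I$ in at most one row, and let $p_i(t)$ be
the probability that it differs in row $i$. The active agent and the agent that it
copies may have any joint distribution. The failure in~\eqref{eq:three} arises at
a step with $p_1(t)+p_2(t)=1$. Staying away from this boundary is enough.

\begin{theorem}\label{thm:seq}
Suppose there is an $\eta>0$ such that $p_i(t)+p_j(t)\le1-\eta$ for all $i\ne j$
and all $t$. Then $\kappa(A(t))\le\max\{2,1/\eta\}$. Consequently,
$\rho(A)=\rho(Q)$ a.s., and finite agreement is equivalent to the ergodicity of
$\{Q(t)\}$.
\end{theorem}

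\begin{proof}
Fix a test. If $\z_S$ is complete, then the outcome is either $\z_S$ or
incomplete, so $\alpha\le2\beta$. Otherwise, $z_i=z_j$ for two distinct
$i,j\in S$. With probability at least $\eta$ neither of them updates, so
$\beta\ge\eta\ge\eta\alpha$. Now apply Theorem~\ref{thm:main}.
\end{proof}

This covers the voter model on an arbitrary time-varying directed network in which
the active agent is uniform among $n\ge3$ agents.

\subsection{Random Wake-Up Patterns}

Now let a random set of agents wake up at each step. Let $\lambda(t)\in\{0,1\}^n$
be i.i.d.\ with distribution $\mu$, where $\lambda_i(t)=1$ means that agent $i$ is
awake. We assume that each agent wakes up with positive probability. An awake
agent $i$ copies agent $j$ with probability $P_{ij}(t)$, where $\{P(t)\}$ is an
arbitrary stochastic chain. That is,
\begin{equation}\label{eq:wake}
A(t)=\Lambda(t)B(t)+I-\Lambda(t),\qquad\Lambda(t)=\operatorname{diag}(\lambda(t)),
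\end{equation}
where $B(t)\in\A_n$ has independent rows and mean $P(t)$, and all the
$\lambda(t)$ and $B(t)$ are independent.

\begin{definition}[\textbf{Locked Agents}]
Two distinct agents $i,j$ are \emph{locked} under $\mu$ if $\lambda_i$ is not
a.s.\ constant, and either $\lambda_j=\lambda_i$ a.s.\ or
$\lambda_j=1-\lambda_i$ a.s.
\end{definition}

Although groups of every size enter the shuffle ratio, only pairs matter here.

\begin{theorem}\label{thm:wake}
Let $n\ge3$. For~\eqref{eq:wake}, finite agreement is equivalent to the ergodicity
of $\{Q(t)\}$ for every choice of $\{P(t)\}$ if and only if no two agents are
locked. In that case, $\rho(A)=\rho(Q)$ a.s.
\end{theorem}

\begin{proof}
Suppose that no two agents are locked, and let $\mu_{\min}$ be the least positive
probability of $\mu$. By Theorem~\ref{thm:main}, it suffices to show that
$\kappa(A(t))\le n+1+1/\mu_{\min}$.

Fix a test $(S,\z)$ and let $\y=B(t)\z$. The outcome $F(\lambda,\y)$ has $i$th
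entry $y_i$ if $\lambda_i=1$, and $z_i$ otherwise. Call $\y$ \emph{safe} if
$F(\lambda,\y)$ is complete for every $\lambda$ in the support of $\mu$. The
probability that $\y$ is unsafe is at most $\beta/\mu_{\min}$.

We claim that for safe $\y$, the outcome is the same for all $\lambda$ in the
support. Otherwise, two patterns $\lambda^{(1)},\lambda^{(2)}$ give distinct
bijections $f_1,f_2:S\to[m]$. Take a cycle $i_1,\dots,i_\ell$ of
$f_1^{-1}\circ f_2$ with $\ell\ge2$, so that $f_2(i_k)=f_1(i_{k+1})$ with indices
modulo $\ell$. Agent $i_k$ holds $f_1(i_k)$ if its wake-up bit is as in
$\lambda^{(1)}$, and holds $f_1(i_{k+1})$ otherwise. In a complete outcome, if
$i_k$ holds $f_1(i_{k+1})$, then $i_{k+1}$ must hold $f_1(i_{k+2})$. Hence every
pattern in the support agrees with $\lambda^{(1)}$ either on the whole cycle or
nowhere on it, and both cases occur. So $i_1$ and $i_2$ are locked, which is a
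contradiction.

It follows that $\Pr(F(\lambda,\y)\ne F(\lambda',\y))\le\beta/\mu_{\min}$. Given
the wake-up pattern, the rows of $A(t)$ are independent. Applying
Lemma~\ref{lem:indep} conditionally on $\lambda'$ gives
$\Pr(F(\lambda',\y)\ne F(\lambda',\y'))\le(n+1)\beta$. The sum of these two bounds
is the required bound on $\alpha$.

Conversely, suppose that agents $1$ and $2$ are locked, and let
$p=\Pr(\lambda_1=1)\in(0,1)$. If $\lambda_2=\lambda_1$ a.s., let agents $1$ and
$2$ copy each other when awake, and let all others copy agent $1$. The expected
chain is static with a positive first column, so it is ergodic. However, agents
$1$ and $2$ only ever keep or exchange their opinions.

If $\lambda_2=1-\lambda_1$ a.s., we imitate~\eqref{eq:three}. Phase $k$ consists
of $k$ steps in which the agents $j\ge3$ copy agent $1$ when awake, then $k$ steps
in which agent $1$ copies agent $2$ when awake, and then one step in which agents
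$1$ and $2$ copy agent $3$ when awake. Agents that are not mentioned copy
themselves. Let $p_*=\min_i\Pr(\lambda_i=1)>0$. Except with probability at most
$n(1-p_*)^k$, phase $k$ maps $(a,b,\dots)$ to $(a,b,a,\dots,a)$ or to
$(b,a,a,\dots,a)$, according to whether agent $1$ or agent $2$ is awake in its
last step. The first column of its expected product is therefore at least
$\min\{p,1-p\}-n(1-p_*)^k$, and the expected chain is ergodic. The exceptional
probabilities are summable, so from a late start two opinions survive with
positive probability.
\end{proof}

\subsection{Averaging with Random Weights}

Finally, let $W$ be a random stochastic matrix that need not be binary. Let
$A_W\in\A_n$ be obtained by drawing $W$ and then letting the agents choose
independently according to the rows of $W$. Define $\kappa(W)=\kappa(A_W)$, which
agrees with the earlier definition when $W$ is binary.

\begin{theorem}\label{thm:avg}
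Let $\mathcal W$ be a set of distributions on stochastic matrices that contains
the point masses on $\A_n$. The following are equivalent.
\begin{enumerate}
\item[(i)] The shuffle ratio is bounded on $\mathcal W$.
\item[(ii)] Every independent chain $\{W(t)\}$ with distributions in $\mathcal W$
and an ergodic expected chain is a.s.\ ergodic.
\end{enumerate}
Under (i), every independent chain with distributions in $\mathcal W$ a.s.\ has
the same rank as its expected chain.
\end{theorem}

\begin{proof}
Let $A(t)=A_{W(t)}$, sampled independently for each $t$. Conditionally on
$\{W(t)\}$, this is an independent chain with independent rows and expected chain
$\{W(t)\}$. By Remark~\ref{rem:indep}, $\rho(A)=\rho(W)$ a.s. Unconditionally, it
is an independent chain with expected chain $\{\E[W(t)]\}$. Let $\K$ be the set of
distributions of $A_W$ as the distribution of $W$ ranges over $\mathcal W$. Every
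$\K$-chain arises in this way, so Theorem~\ref{thm:main} and the chain constructed
in its necessity proof give all the assertions.
\end{proof}

For instance, suppose that one agent at a time replaces its state with an
arbitrary random convex combination of the states, and that the activation
probabilities are as in Theorem~\ref{thm:seq}. Then the random chain is a.s.\
ergodic if and only if its expected chain is. The updating agent need not give any
weight to its own state, and influence need not be reciprocal.

\section{EXAMPLES}\label{sec:examples}

\begin{example}[\textbf{Sets of Distributions versus Single Chains}]
Modify the $k$th period of~\eqref{eq:three} so that, with probability
$\eta_k\in(0,1/2]$, nobody updates in the third step. The test $S=\{1,2\}$,
$\z=(2,2,1)^T$ then has $\beta=\eta_k$ and $\alpha\ge1/2$. Together with
Theorem~\ref{thm:seq}, this places the shuffle ratio between $1/(2\eta_k)$ and
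$1/\eta_k$. The expected chain is always ergodic. The agents agree exactly when
some third step is skipped, so finite agreement holds if and only if
$\sum_k\eta_k=\infty$. Thus, finiteness of each ratio is not enough. Also, a
particular chain may agree although its ratios are unbounded.
Theorem~\ref{thm:main} characterizes the sets of distributions that work under
\emph{every} schedule.
\end{example}

\begin{example}[\textbf{Pairs Do Not Suffice in General}]
Let $A(t)$ be a uniformly random permutation matrix. In any test with $m<n$, two
entries of $\z$ coincide, and both land in $S$ with positive probability. So every
such test has a finite ratio. The expected chain is ergodic and no opinion is ever
lost, but only the tests with $m=n$ detect this.
\end{example}

\begin{example}[\textbf{A Shared Signal}]
Let $n\ge3$, and suppose that all agents observe the same uniform variable
$\xi(t)\in[0,1]$, drawn afresh at each step. Agent $i$ wakes up when
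$\xi(t)\le\gamma_i$, where $0<\gamma_i<1$. By Theorem~\ref{thm:wake}, ergodicity
implies agreement for all $\{P(t)\}$ if and only if the thresholds $\gamma_i$ are
distinct. If instead a uniformly random set of $d$ agents wakes up, then no pair
is locked, and the implication holds for every $d\in[n]$.
\end{example}

\section{CONCLUSION}

We characterized the kinds of dependence under which random adaptation remains a
faithful picture of distributed averaging. The criterion concerns one step at a
time, and it governs both finite agreement and the number of surviving opinions.
It gives explicit answers for one-at-a-time updates and for random wake-up
patterns, and it carries over to random weights.

We have not optimized the dependence on $n$ in Theorem~\ref{thm:product}, and we
do not know whether it can be made polynomial. It would also be interesting to
find a corresponding criterion for choices that are dependent across time.

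\section*{Appendix}

The following lemma says that a martingale with few values cannot behave like a
diffusion: at least half of its variance comes from large jumps.

\begin{lemma}\label{lem:mart}
Let $M_0,\dots,M_N$ be a martingale such that $M_0$ is constant, $M_N\in\{0,1\}$,
and each $M_k$ takes at most $K$ values. Let $\Delta_k=M_{k+1}-M_k$ and
$\delta=(240K)^{-K}$. Then
\[
\Var(M_N)\le2\sum_{k=0}^{N-1}\E\big[\Delta_k^2;\,|\Delta_k|>\delta\big].
\]
\end{lemma}

\begin{proof}
We construct a functional $\Phi$ of the distribution of $M_k$ that measures its
local spread at $K$ scales. For $\ell\in[K]$, let
\[
d_\ell=2\delta(240K)^{\ell-1},\qquad D_\ell=60K\,d_\ell.
\]
Then $2D_\ell=d_{\ell+1}/2$ for $\ell<K$, and $2D_K=1$. Let $g_\ell(x)=x^2/2$ for
$|x|\le d_\ell$, and $g_\ell(x)=d_\ell|x|-d_\ell^2/2$ otherwise. Thus
$0\le g_\ell(x)\le d_\ell|x|$ and $|g_\ell'|\le d_\ell$, while $g_\ell''$ is the
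indicator of $(-d_\ell,d_\ell)$. In this proof primes denote derivatives. All
functions have locally Lipschitz first derivatives, and statements about second
derivatives hold almost everywhere.

For $p\in\mathbb Z$, consider the open \emph{window}
$I_{\ell p}=((p-1)D_\ell,(p+1)D_\ell)$. Let
$\chi_{\ell p}(x)=\cos^2\big(\pi(x-pD_\ell)/(2D_\ell)\big)$ on $I_{\ell p}$, and
$\chi_{\ell p}=0$ elsewhere. Each point lies in at most two windows of each scale,
and
\[
\sum_p\chi_{\ell p}=1,\qquad|\chi_{\ell p}'|\le\frac{\pi}{2D_\ell},\qquad
|\chi_{\ell p}''|\le\frac{\pi^2}{2D_\ell^2}.
\]

For a finitely supported distribution $\nu$ on $\R$, let $c_{\ell p}$ minimize
$c\mapsto\int\chi_{\ell p}(x)g_\ell(x-c)\,d\nu(x)$. Since $g_\ell(x)$ increases
with $|x|$, we may take $c_{\ell p}$ in the convex hull of the atoms of $\nu$ in
$I_{\ell p}$. If there are no such atoms, we take $c_{\ell p}=pD_\ell$. Define
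\[
G_\nu(x)=\sum_{\ell,p}\chi_{\ell p}(x)\,g_\ell(x-c_{\ell p}),\qquad
\Phi(\nu)=\int G_\nu\,d\nu\ge0.
\]
By minimality, any other finitely supported distribution $\tilde\nu$ satisfies
\begin{equation}\label{eq:min}
\Phi(\nu)\le\int G_{\tilde\nu}\,d\nu.
\end{equation}
If $\nu$ is supported on $\{0,1\}$, then no window contains two atoms, and
$\Phi(\nu)=0$.

We next bound $G_\nu''$ from below. On $I_{\ell p}$ we have
$|x-c_{\ell p}|\le2D_\ell$, and hence
\[
\big|2\chi_{\ell p}'(x)g_\ell'(x-c_{\ell p})+\chi_{\ell p}''(x)g_\ell(x-c_{\ell p})\big|
\le(\pi+\pi^2)\frac{d_\ell}{D_\ell}=\frac{\pi+\pi^2}{60K}.
\]
At most $2K$ windows contain $x$, and $(\pi+\pi^2)/30<0.45$. Therefore,
\begin{equation}\label{eq:second}
G_\nu''(x)\ge\sum_{\ell,p}\chi_{\ell p}(x)\,g_\ell''(x-c_{\ell p})-0.45\ \ge\ -\tfrac12.
\end{equation}

Now suppose that $\nu$ has at most $K$ atoms, and let $y$ be one of them. The $K$
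intervals $(d_\ell/2,\,2D_\ell]$ are disjoint. So for some $\ell$, none of the
other atoms lies at a distance from $y$ that belongs to this interval. Fix this
$\ell$. If a window $I_{\ell p}$ contains $y$, then all its atoms are within
$d_\ell/2$ of $y$, and so is $c_{\ell p}$. For $|x-y|<\delta\le d_\ell/2$, each
such window has $g_\ell''(x-c_{\ell p})=1$. There are at most two of these
windows, and their weights $\chi_{\ell p}$ sum to $1$ at $y$. At $x$, the weights
therefore sum to at least
\[
1-2\cdot\frac{\pi}{2D_\ell}\cdot\frac{d_\ell}{2}=1-\frac{\pi}{120K}>0.95.
\]
By~\eqref{eq:second},
\begin{equation}\label{eq:convex}
G_\nu''\ge\tfrac12\qquad\text{within distance $\delta$ of every atom of $\nu$}.
\end{equation}

Let $\nu_k$ be the distribution of $M_k$, and let $G=G_{\nu_{k+1}}$. Using
\eqref{eq:min} and then the martingale property, we have
\[
\Phi(\nu_{k+1})-\Phi(\nu_k)\ge\E\big[G(M_{k+1})-G(M_k)\big]
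=\E\big[G(M_{k+1})-G(M_k)-G'(M_k)\Delta_k\big].
\]
The point $M_{k+1}$ is a.s.\ an atom of $\nu_{k+1}$. By Taylor's formula, the last
integrand is thus at least $\Delta_k^2/4$ when $|\Delta_k|\le\delta$,
by~\eqref{eq:convex}, and at least $-\Delta_k^2/4$ in all cases,
by~\eqref{eq:second}. Summing over $k$ and using $\Phi(\nu_0)=\Phi(\nu_N)=0$ gives
\[
\sum_k\E\big[\Delta_k^2;\,|\Delta_k|\le\delta\big]
\le\sum_k\E\big[\Delta_k^2;\,|\Delta_k|>\delta\big].
\]
The two sides add up to $\Var(M_N)$, which proves the lemma.
\end{proof}

\end{document}
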